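\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Generic identifiability of quartet mixtures]{Generic Identifiability of General Markov Quartet Mixtures to Within One Component of the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ot}{\otimes}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\codim}{\operatorname{codim}}

\begin{document}

\begin{abstract}
In a phylogenetic mixture model, each of several hidden classes of sites has its own tree and substitution process. For the $\kappa$-state general Markov model on four taxa, counting parameters shows that the numerical parameters can be identifiable for at most $N=\lfloor\kappa^3/(5\kappa-4)\rfloor$ classes. We prove that for $\kappa\ge4$ and up to $N-1$ classes, on arbitrary binary trees, both the trees and the numerical parameters are generically identifiable. The same holds for two classes when $\kappa=3$. This allows 3 classes for DNA, 82 for amino acids and 753 for codons, and it answers two questions of Rhodes and Sullivant. On any larger number of taxa, the same numbers of classes are generically identifiable from the four-taxon marginal distributions, with no assumption that the trees share any structure.
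\end{abstract}

\maketitle

\section{Introduction}

Data can reveal the parameters of a statistical model only if different parameter values give different distributions. For a single Markov process on an evolutionary tree this property, \emph{identifiability}, was established by Chang \cite{Chang}. The sites of a real alignment, however, differ in how they evolve, and sometimes in the tree along which they evolve. Mixture models account for this by assigning each site to one of several hidden classes. The added flexibility has a cost, since a mixture on one tree can reproduce a distribution from another \cite{MS}. One would like to know how many classes a given set of taxa can support.

For the general Markov model with $\kappa$ states, Allman and Rhodes \cite{AR} showed that a tree shared by fewer than $\kappa$ classes is generically identifiable. Rhodes and Sullivant \cite{RS} identified both the tree and the numerical parameters for fewer than $\kappa^{\lceil n/4\rceil-1}$ classes on $n$ taxa. Their method also allows the classes to have different trees, provided these have two deep splits in common. Related methods apply to profile mixtures \cite{YAR} and to several submodels \cite{KS}. Mixtures of two or three arbitrary trees have been treated for group-based models \cite{APRS,HS,LS}, and Mossel and Roch \cite{MR} studied typical mixtures as the number of taxa grows. In the other direction, a dimension count limits the number of identifiable classes \cite{CFK}.

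These results leave open the smallest case, that of four taxa. The bound of \cite{RS} is vacuous there, and two different four-leaf trees have no nontrivial split in common. Rhodes and Sullivant ended their paper by asking two questions about general Markov mixtures of just two four-leaf trees: whether two different topologies are generically identifiable, and whether the numerical parameters are when the trees are given.

We answer both questions, and show that four taxa identify nearly as many classes as the dimension count permits. A weighted component on four taxa has $\kappa(5\kappa-4)$ parameters and there are $\kappa^4$ site patterns, so the relevant number is
$$
N=N(\kappa)=\left\lfloor\frac{\kappa^3}{5\kappa-4}\right\rfloor .
$$

\begin{thm}\label{thm:intro}
Suppose that $\kappa\ge4$ and $r\le N-1$, or that $\kappa=3$ and $r\le2$. Let $T_1,\dots,T_r$ be arbitrary binary trees, equal or not, on the same $n\ge4$ taxa. Then the tree parameters and the numerical parameters of the $\kappa$-state general Markov mixture on $T_1,\dots,T_r$ are generically identifiable. The marginal distributions on sets of four taxa suffice to identify them.
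\end{thm}

For $n=4$ the numerical parameters are not identifiable when $r>N$, so the theorem is within one component of the best possible:
\begin{center}
\begin{tabular}{l|ccccc}
number of states $\kappa$ & 3 & 4 & 6 & 20 & 61\\ \hline
generically identifiable for $r\le$ & 2 & 3 & 7 & 82 & 753\\
not identifiable on four taxa for $r\ge$ & 3 & 5 & 9 & 84 & 755
\end{tabular}
\end{center}
We do not decide the remaining value $r=N$ for $\kappa\ge4$. Theorem \ref{thm:limits} shows that the parametrization is then generically finite-to-one if $\kappa\ge10$. It also shows that on four taxa the trees themselves are not generically identifiable when $r\ge N+10$, or when $\kappa=r=2$. Thus each of the two questions of \cite{RS} has a positive answer exactly when $\kappa\ge3$.

Four is the least number of taxa for which such a theorem can hold. On three taxa a mixture is a sum of $r\kappa$ rank one tensors, and any regrouping of these into sets of $\kappa$ gives another mixture. On many taxa, and for trees with enough common structure, the bounds of \cite{RS} exceed ours.

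\smallskip

The proof works with tangent spaces rather than ranks of flattenings. Our models are joins of varieties invariant under a group acting irreducibly, for which Blomenhofer and Casarotti \cite{BC1,BC2} have general dimension theorems. However, their bound for a cone of dimension $D$ in a space of dimension $\kappa^4$ is $r\le\kappa^4/D-D$, and this is negative here. We instead contract the internal edge of every tree and give all components the same matrix at one leaf. The tangent space then splits into $\kappa$ spaces of three-way tensors, and enough parameters remain free to compute their dimensions with Rado's theorem on independent transversals. The same computation verifies a second-order condition that forces uniqueness. Section \ref{sec:tools} sets up these tools, and Section \ref{sec:main} proves the theorems.

\section{Preliminaries}

\subsection{Mixture models}

Let $T$ be a binary tree with leaves $1,\dots,n$, rooted at an internal vertex. A choice $s$ of numerical parameters for the general Markov model $GM(\kappa)$ on $T$ consists of a distribution on $\kappa$ states at the root and a $\kappa\times\kappa$ Markov matrix on each edge. We write $\psi_T(s)$ for the resulting joint distribution at the leaves. The mixture on a tuple $\bfT=(T_1,\dots,T_r)$ has distributions
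$$
\psi_\bfT(s_1,\dots,s_r,\pi)=\sum_{k=1}^r\pi_k\,\psi_{T_k}(s_k),
$$
where $\pi$ is a probability vector.

\subsection{Identifiability of parameters}

A statement holds for \emph{generic} parameters if it holds outside a proper algebraic subvariety of the parameter space. Renaming the states at an internal vertex, or moving the root, changes $s$ without changing $\psi_T(s)$. We call parameters related in these ways \emph{equivalent}, and we compare trees as unrooted trees.

\begin{defn}
The tree parameters of the mixture on $\bfT$ are \emph{generically identifiable} if the following holds for generic $(s_1,\dots,s_r,\pi)$. Whenever
$$
\psi_\bfT(s_1,\dots,s_r,\pi)=\psi_{\bfT'}(s'_1,\dots,s'_r,\pi')
$$
for an $r$-tuple $\bfT'$ of binary trees, there is a permutation $\sigma$ with $T'_{\sigma(k)}=T_k$ for all $k$. The numerical parameters are generically identifiable if $\sigma$ can also be chosen with $\pi'_{\sigma(k)}=\pi_k$ and $s'_{\sigma(k)}$ equivalent to $s_k$.
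\end{defn}

No genericity is assumed of the primed parameters. In particular some $\pi'_k$ may vanish, so mixtures with fewer components are among the competitors.

For one component we use the following standard form of Chang's theorem.

\begin{thm}[\cite{Chang}]\label{thm:chang}
Let $T$ be a binary tree and let $s$ be generic. If $T'$ is binary and $\psi_{T'}(s')$ has the same marginals as $\psi_T(s)$ on all triples of leaves, then $T'=T$ and $s'$ is equivalent to $s$.
\end{thm}

\subsection{Quartets}

A \emph{quartet} is one of the three binary trees $12|34$, $13|24$, $14|23$. Let $V_1,\dots,V_4$ be copies of $\cc^\kappa$, and put
$$
U=V_2\ot V_3\ot V_4,\qquad V=V_1\ot U .
$$
Let $\Theta$ be the affine space of all $\theta=(a,b,c,d,m)$, where $a,b,c,d$ are $\kappa$-tuples of vectors with coordinate sum $1$ in $V_1,V_2,V_3,V_4$, and $m$ is a $\kappa\times\kappa$ matrix. Its dimension is
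$$
D=\kappa(5\kappa-4).
$$
For $T=12|34$ define
$$
\varphi_T(\theta)=\sum_{i,j}m_{ij}\;a_i\ot b_i\ot c_j\ot d_j .
$$
For the other two quartets, use the index $i$ at leaf $1$ and its sister, and $j$ at the other two leaves. Every weighted component $\pi_k\psi_T(s_k)$ has this form: $m$ is $\pi_k$ times the joint distribution at the two internal vertices, and the vectors are conditional distributions at the leaves.

For $\bth=(\theta_1,\dots,\theta_r)\in\Theta^r$ put $\Phi_\bfT(\bth)=\sum_k\varphi_{T_k}(\theta_k)$. The \emph{mass} of $\bth$ is the sum of the entries of all its matrices $m$. The mixture model is the image of the nonnegative points of mass $1$.

Let $E(\theta)\subseteq V$ be the image of the derivative $\varphi_T'(\theta)$. For $T=12|34$, write $w_i=\sum_jm_{ij}\,c_j\ot d_j$ and $u_j=\sum_im_{ij}\,a_i\ot b_i$. Then $E(\theta)$ is spanned by the tensors $a_i\ot b_i\ot c_j\ot d_j$ and the spaces
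\begin{equation}\label{eq:tangent}
V_1\ot b_i\ot w_i,\qquad a_i\ot V_2\ot w_i,\qquad u_j\ot V_3\ot d_j,\qquad u_j\ot c_j\ot V_4 .
\end{equation}
The image of the derivative of $\Phi_\bfT$ is
$$
H=H(\bth)=E(\theta_1)+\dots+E(\theta_r).
$$

\section{Tangent Spaces and Transversals}\label{sec:tools}

Two elementary facts are used throughout. First, the span of vectors depending polynomially on parameters has its largest dimension at generic parameters. Hence a lower bound on the generic dimension can be checked on one example, and finitely many such bounds can be checked on different examples. Second, rank one tensors span a tensor space, so a generic one lies outside any given proper subspace.

\subsection{Rigidity and Unique Decomposition}

\begin{defn}\label{def:rigid}
An $r$-tuple $\bfT$ of quartets is \emph{rigid} if the following hold for generic $\bth\in\Theta^r$.
\begin{enumerate}
\item $\dim H(\bth)=rD$.
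\item For each $k$, if $\eta$ is a tangent vector to $\Theta$ such that $\varphi_{T_k}''(\theta_k)(\eta,\xi)\in H(\bth)$ for all tangent vectors $\xi$, then $\eta$ is a multiple of $(0,0,0,0,m)$, where $m$ is the matrix in $\theta_k$.
\end{enumerate}
\end{defn}

The next result adapts to joins the tangential contact criterion of Chiantini and Ottaviani \cite{CO}, which builds on \cite{CC} and was put in terms of second derivatives in \cite{COV}. We give a proof, since we must also compare different tuples of trees.

\begin{prop}\label{prop:unique}
Suppose every $r$-tuple of quartets is rigid, and fix one such tuple $\bfT$. Then generic $\bth\in\Theta^r$ have the following property: if $\Phi_\bfT(\bth)=\Phi_{\bfT'}(\bth')$ for any $r$-tuple $\bfT'$ and any $\bth'\in\Theta^r$, then the two sums have the same terms up to order. The same is true of generic $\bth$ of mass $1$.
\end{prop}

\begin{proof}
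Fix $\bfT'$, and write $x_k=\varphi_{T_k}(\theta_k)$ and $y_k=\varphi_{T'_k}(\theta'_k)$. Consider the variety of pairs $(\bth,\bth')$ with $\sum x_k=\sum y_k$. Its irreducible components that do not dominate the first factor are avoided by generic $\bth$. Let $X$ be one that does. Agreement of the terms up to order is a closed condition, so it is enough to prove it at a generic point of $X$.

The image of $X$ in $V$ has dimension $rD=\dim\Theta^r$, so $X$ dominates the second factor too. At a generic point of $X$, both $\bth$ and $\bth'$ therefore lie in open sets on which the conditions of Definition \ref{def:rigid} hold. Moreover the first projection has a local holomorphic section through that point. This gives a map $h$ near $\bth$ with $h(\bth)=\bth'$ and $\Phi_\bfT=\Phi_{\bfT'}\circ h$. By condition (1), $h$ is a local isomorphism, and the spaces $H$ for $\bfT$ and $\bfT'$ agree at corresponding points. Also $x_k$ is the image of $(0,0,0,0,m)$ under the derivative, so it is a nonzero element of $E(\theta_k)$. Thus the $x_k$ are independent, and so are the $y_k$.

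For $\lambda\in\cc^r$ near $(1,\dots,1)$, let $\lambda\bth$ be obtained by multiplying the $k$th matrix $m$ by $\lambda_k$. By \eqref{eq:tangent} this does not change $H$. Hence $\varphi'_{T'_k}(h_k(\lambda\bth))\,\xi$ stays in the fixed space $H$, for every $k$ and $\xi$. Differentiating in $\lambda_l$ and applying condition (2), we find that $\partial y_k/\partial\lambda_l$ is a multiple of $y_k$. Differentiating $\sum\lambda_kx_k=\sum y_k$ then gives
\begin{equation}\label{eq:linear}
x_l=\sum_k\gamma_{lk}\,y_k .
\end{equation}
So the $x_k$ and the $y_k$ span the same space $\Lambda$, and $(\gamma_{lk})$ is invertible.

Equation \eqref{eq:linear} holds at all nearby points, with coefficients holomorphic in $\bth'$. Differentiating it in $\theta'_k$ shows that $\gamma_{lk}E(\theta'_k)\subseteq E(\theta_l)+\Lambda$. Modulo $\Lambda$, the spaces $E(\theta'_k)$ are independent and of dimension $D-1$, and $E(\theta_l)$ also has dimension $D-1$. So each row of $(\gamma_{lk})$ has only one nonzero entry. Since $\sum x_l=\sum y_k$, it is a permutation matrix, as required.

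Finally, the set of $\bth$ lacking the property is invariant under a common rescaling of the matrices $m$. Its Zariski closure is proper and invariant, so it cannot contain the hyperplane of mass $1$.
\end{proof}

\subsection{Star Points and Slices}\label{subsec:star}

Let $p=(b,c,d)$ be a triple of nonzero vectors in $V_2,V_3,V_4$. The \emph{fiber} through $p$ in direction $2$ is $V_2\ot c\ot d$, and the \emph{slab} through $p$ in direction $2$ is $b\ot V_3\ot V_4$. Directions $3$ and $4$ are defined in the same way. The sum of the three fibers through $p$ is denoted $\Tan(p)$, and has dimension $3\kappa-2$.

Call $\bth$ a \emph{star point} if, in every component, $m$ is the identity matrix and $a_i$ is the standard basis vector $e_i$. At a star point, \eqref{eq:tangent} shows that a component on $12|34$ has $E(\theta)=\bigoplus_ie_i\ot E_i$, where
\begin{equation}\label{eq:slice}
E_i=\Tan(b_i,c_i,d_i)+\sum_{j\ne i}\big\langle\, b_i\ot c_j\ot d_j,\ \ b_j\ot c_j\ot d_j\,\big\rangle .
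\end{equation}
For the other two quartets, $b_i\ot c_j\ot d_j$ is replaced by $b_j\ot c_i\ot d_j$ or $b_j\ot c_j\ot d_i$. Consequently
$$
H=\bigoplus_{i=1}^\kappa e_i\ot H_i ,
$$
where the \emph{slice} $H_i\subseteq U$ is the sum of the spaces $E_i$ of the $r$ components. Each $E_i$ has dimension at most $5\kappa-4=D/\kappa$. Rescaling the vectors does not change $E_i$, so we may ignore their coordinate sums when computing with slices.

It is convenient to have names for the parts of \eqref{eq:slice}. We call $(b_i,c_i,d_i)$ a \emph{center}, and the other $\kappa-1$ triples $(b_j,c_j,d_j)$ its \emph{satellites}. The \emph{direction} of the center is the sister of leaf $1$ in the quartet. Each satellite $s$ contributes two tensors. Its \emph{far tensor} $f_s$ is the product of its three vectors. Its \emph{near tensor} $\nu_s$ is obtained from $f_s$ by replacing the factor in the center's direction by the corresponding vector of the center. As $s$ varies, $\nu_s$ runs through the rank one tensors of the slab through the center in that direction. We call this the slab of the center.

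\subsection{Transversals and Fibers}

We use Rado's theorem in its linear form.

\begin{thm}[\cite{Rado}]\label{thm:rado}
Let $F_1,\dots,F_g$ be subsets of a finite-dimensional vector space. One can choose linearly independent vectors $v_s\in F_s$ if and only if, for every set $\Sigma$ of indices, the span of $\bigcup_{s\in\Sigma}F_s$ has dimension at least $|\Sigma|$.
\end{thm}

When we apply it to fibers, a failure of Rado's condition will produce a subspace of the following special kind.

\begin{lemma}\label{lem:fiber}
Let $Z\subseteq U$ be a subspace such that every fiber in direction $2$ has an image of dimension at most $1$ in $U/Z$.
\begin{enumerate}
\item If $\codim Z>\kappa$, then $Z\supseteq V'\ot V_3\ot V_4$ for a hyperplane $V'\subset V_2$.
\item If $\codim Z\ge2$, then $Z$ is annihilated by a nonzero product of a linear form on one of $V_2,V_3,V_4$ and a bilinear form on the other two.
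\end{enumerate}
\end{lemma}

\begin{proof}
The map $V_2\to U/Z$, $b\mapsto b\ot c\ot d$, has a matrix whose entries are bilinear forms in $(c,d)$. This matrix is nonzero and its $2\times2$ minors vanish identically. By unique factorization it is the product of a column $y(c,d)$ and a row $\alpha(c,d)$ of polynomials. These are bihomogeneous, with bidegrees summing to $(1,1)$, and the values of $y$ span $U/Z$.

If $\alpha$ is not constant, then $y$ is constant or is linear in just one of $c$ and $d$, so $\dim U/Z\le\kappa$. Thus in (1) $\alpha$ is constant, and we take $V'=\ker\alpha$. In (2) $y$ is not constant, and the product of $\alpha(c,d)b$ with a nonzero coordinate of $y(c,d)$ is a form of the stated kind.
\end{proof}

\section{Identifiability of Quartet Mixtures}\label{sec:main}

To prove rigidity we need the dimension of a slice, and also that of a slice enlarged by one more tangent space. We compute these in three lemmas and then prove the theorems. We use the following values and bounds, which are immediate from the definition of $N$:
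\begin{equation}\label{eq:N}
\begin{gathered}
N=4,5,8,11\ \text{ for }\kappa=4,5,6,7,\\
\kappa\le N\le\kappa^2/4\ \text{ for }\kappa\ge4,\qquad N\ge\kappa^2/5\ \text{ for }\kappa\ge7,\\
N+2\le\kappa^2/4\ \text{ for }\kappa\ge10 .
\end{gathered}
\end{equation}

A \emph{configuration} of size $r$ consists of
\begin{itemize}
\item centers $p_k=(b^k,c^k,d^k)$ for $1\le k\le r$, where $p_1$ has direction $2$ and the other directions are fixed arbitrarily;
\item an extra center $p_0=(b^1,c^0,d^0)$, sharing its first vector with $p_1$;
\item $\kappa-2$ satellites of $p_1$, and $\kappa-1$ satellites of each of $p_2,\dots,p_r$.
\end{itemize}
There are $G=r(\kappa-1)-1$ satellites in all. Let $W_0$ be the span of $\Tan(p_0),\dots,\Tan(p_r)$ and the near tensors, and let $W$ be the span of $W_0$ and the far tensors. The spaces $\Tan(p_0)$ and $\Tan(p_1)$ both contain $b^1\ot c^0\ot d^1$ and $b^1\ot c^1\ot d^0$. Hence $\dim W_0$ is at most
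$$
\omega=(r+1)(3\kappa-2)-2+G,
$$
and $\dim W$ is at most $\omega+G=r(5\kappa-4)+3(\kappa-2)$.

The first lemma uses two familiar devices: placing centers at coordinate points, as in \cite{CGG}, and splitting one factor into a direct sum, as in \cite{AOP,Lickteig,Strassen}.

\begin{lemma}[Near tensors]\label{lem:near}
Put $M=r+1$. Suppose that $\kappa\ge4$ and $M=N$, or that $\kappa\ge10$ and $M=N+2$. Then $\dim W_0=\omega$ for a generic configuration.
\end{lemma}

\begin{proof}
Suppose first that $\kappa$ is $4$ or $5$, so $M=\kappa$. Index a basis of each factor by $0,\dots,\kappa-1$, and call the basis tensors of $U$ cells. Take $p_k=(k,k,k)$ for $k\ge1$, and $p_0=(1,0,0)$. Then $\Tan(p_k)$ is spanned by the cells differing from $p_k$ in at most one coordinate. These sets of cells are disjoint, apart from the two cells shared by $p_0$ and $p_1$. Call the remaining cells free.

It suffices to assign distinct free cells to the satellites, each in the slab of its center. The slab of $p_1$ contains $(\kappa-2)^2-(\kappa-2)$ free cells, and the slab of $p_k$ for $k\ge2$ contains $(\kappa-1)^2-(\kappa-1)$. Two of these slabs share at most $\kappa$ cells. According as a set of satellites involves none, one, or at least two of $p_2,\dots,p_r$, Hall's marriage condition follows from
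\begin{gather*}
(\kappa-2)(\kappa-3)\ge\kappa-2,\qquad (\kappa-1)(\kappa-2)\ge2\kappa-3,\\
2(\kappa-1)(\kappa-2)-\kappa\ge\kappa(\kappa-2)=G .
\end{gather*}
All three hold for $\kappa\ge4$.

\smallskip

Now let $\kappa\ge6$, so that $\kappa+2\le M\le\kappa^2/4$ by \eqref{eq:N}. Let $B$ be the span of all the $\Tan(p_k)$ and the near tensors belonging to $p_1$. We first show that generically
\begin{equation}\label{eq:base}
\dim B=M(3\kappa-2)-2+(\kappa-2).
\end{equation}
Write $V_2$ as the direct sum of the line $\langle b^1\rangle$, of $q=\lfloor(\kappa-1)/2\rfloor$ planes, and of one more line if $\kappa$ is even. Distribute the $M-2$ vectors $b^2,\dots,b^r$ as evenly as possible among the planes. Since $(M-2)/q<(\kappa+2)/2$, no plane receives more than $(\kappa+3)/2$ of them. Then $B$ is the direct sum of its parts in the spaces $A\ot V_3\ot V_4$, where $A$ runs over the summands. A center $p_k$ whose first vector is not in $A$ contributes $A\ot c^k\ot d^k$ to that part. We check each part separately.

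For $A=\langle b^1\rangle$, the centers $p_0,p_1$ contribute $\langle c^0,c^1\rangle\ot V_4+V_3\ot\langle d^0,d^1\rangle$, which has codimension $(\kappa-2)^2$ in $V_3\ot V_4$. The other contributions are $(M-2)+(\kappa-2)\le(\kappa-2)^2$ generic rank one matrices, so they are independent modulo this space. For the other line there are only $M\le\kappa^2$ generic rank one matrices.

Let $A$ be a plane containing the first vectors $\beta_1,\dots,\beta_t$ of $t$ centers. Take these pairwise independent, and choose coordinates in which the corresponding matrices $c^k\ot d^k$ are the matrix units $\varepsilon_{11},\dots,\varepsilon_{tt}$. The $i$th of these centers contributes $A\ot\varepsilon_{ii}$ and the tensors $\beta_i\ot\varepsilon_{ij}$, $\beta_i\ot\varepsilon_{ji}$ for $j\ne i$. These contributions are independent. They stay independent when we add the spaces $A\ot X$, with $X$ running over the rank one matrices
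$$
\varepsilon_{jj'},\qquad \varepsilon_{2i-1,j}+\varepsilon_{2i,j},\qquad \varepsilon_{j,2i-1}+\varepsilon_{j,2i}\qquad(j,j'>t,\ \ 2i\le t),
$$
because $A\to A/\langle\beta_{2i-1}\rangle\oplus A/\langle\beta_{2i}\rangle$ is an isomorphism. There are at least $(\kappa-t)(\kappa-1)$ such matrices. This is enough for the other $M-t$ centers, since
$$
M+t(\kappa-2)\le\frac{\kappa^2}4+\frac{(\kappa+3)(\kappa-2)}2\le\kappa(\kappa-1).
$$
This proves \eqref{eq:base}.

\smallskip

Return to a generic configuration, and put
$$
z=\codim B=\kappa^3-M(3\kappa-2)-\kappa+4 .
$$
From $\kappa^3\ge N(5\kappa-4)$ we get $z>(2N-1)(\kappa-1)$ if $M=N$, and $z>(2N-7)(\kappa-1)$ if $M=N+2$. By \eqref{eq:N}, it follows that
\begin{equation}\label{eq:z}
z\ge(\kappa-1)\max(3\kappa,\,M-2)\qquad\text{for }\kappa\ge7 .
\end{equation}
It remains to choose the near tensors belonging to $p_2,\dots,p_r$ independent modulo $B$. By Theorem \ref{thm:rado}, it suffices to show that for each nonempty $K\subseteq\{2,\dots,r\}$ the slabs of the centers in $K$ span at least $|K|(\kappa-1)$ dimensions in $U/B$.

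Choose a direction that occurs most often in $K$, say $t$ times, so that $|K|\le3t$. Let $g(j)$ be the dimension spanned in $U/B$ by the slabs in this direction through any $j$ of the points $p_2,\dots,p_r$. These points enter $B$ symmetrically, so by genericity $g(j)$ does not depend on which ones are taken. By submodularity of dimension, the increments $g(j+1)-g(j)$ are nonincreasing. There are $M-2\ge\kappa$ points, and $\kappa$ generic slabs in one direction span $U$, so $g(\kappa)=z$. Therefore
$$
g(t)\ge z\min(t,\kappa)/\kappa .
$$
For $\kappa\ge7$, \eqref{eq:z} now gives $g(t)\ge|K|(\kappa-1)$.

For $\kappa=6$ we have $z=86$ and $|K|\le6$. In a nonincreasing sequence of six integers with sum $86$, the first term is at least $15$. The first two have sum at least $30$, since otherwise the total is at most $29+4\cdot14=85$. So $g(1)\ge15$ and $g(2)\ge30$, and again $g(t)\ge5|K|$.
\end{proof}

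\begin{lemma}[Far tensors]\label{lem:far}
\leavevmode
\begin{enumerate}
\item If $\kappa\ge4$ and $r=N-1$, then $\dim W=r(5\kappa-4)+3(\kappa-2)$ for a generic configuration.
\item If $\kappa\ge10$, then for any $N$ quartets every slice at a generic star point has dimension $N(5\kappa-4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take a generic configuration of size $N-1$. For (2), take one of size $N+1$, discard $p_0$, $p_1$ and the satellites of $p_1$, and let $W_0$ denote the span of the remaining tangent spaces and near tensors. By Lemma \ref{lem:near}, $\dim W_0$ is $\omega$ in case (1) and $N(4\kappa-3)$ in case (2). In both cases we must show that the far tensors can be made independent modulo $W_0$.

For a satellite $s$, let $F_s$ be the fiber through $s$ in the direction of its center. It contains $\nu_s$. The vector of $s$ in that direction affects neither $\nu_s$ nor $F_s$, and as it varies $f_s$ runs through $F_s$. Write $W_\Sigma=W_0+\sum_{s\in\Sigma}F_s$. By Theorem \ref{thm:rado}, it suffices to prove that $\dim W_\Sigma\ge\dim W_0+|\Sigma|$ for every set $\Sigma$ of satellites.

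Suppose $\Sigma$ is a minimal set for which this fails, and take $s\in\Sigma$. By minimality,
$$
W_\Sigma=W_{\Sigma\setminus\{s\}}\qquad\text{and}\qquad\dim W_\Sigma=\dim W_0+|\Sigma|-1 .
$$
Let $Z$ be spanned by the tangent spaces, the near tensors other than $\nu_s$, and the fibers $F_{s'}$ with $s'\in\Sigma\setminus\{s\}$. Then
$$
Z+F_s=W_\Sigma=Z+\langle\nu_s\rangle ,
$$
so $F_s$ has an image of dimension at most $1$ in $U/Z$. But $Z$ does not involve the vectors of $s$, and $F_s$ is a generic fiber in its direction. Hence \emph{every} fiber in that direction has an image of dimension at most $1$. The rest of the argument is symmetric in the three directions, and we write it for direction $2$.

\smallskip

In case (1), the inequality $(r+1)(5\kappa-4)\le\kappa^3$ gives
\begin{equation}\label{eq:room}
\kappa^3-\omega\ge G+2\kappa+2=r(\kappa-1)+2\kappa+1 .
\end{equation}
Since $|\Sigma|\le G$, we have $\codim Z>\kappa$. By Lemma \ref{lem:fiber}, $Z\supseteq\ker\alpha\ot V_3\ot V_4$ for a nonzero linear form $\alpha$ on $V_2$. Contraction with $\alpha$ maps $Z$ onto a proper subspace $\bar Z$ of $V_3\ot V_4$, with
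$$
\dim\bar Z\le\omega+|\Sigma|-1-(\kappa^3-\kappa^2).
$$
On the other hand, $Z$ contains $b\ot c\ot d$ for each satellite $(b,c,d)$ in $\Sigma\setminus\{s\}$, and it contains $V_2\ot c^k\ot d^k$ for $1\le k\le r$. Any $\kappa$ of the satellites' vectors $b$ are independent, so $\alpha$ vanishes on at most $\kappa-1$ of them. Thus $\bar Z$ contains at least $r+|\Sigma|-\kappa$ of the matrices $c\ot d$ and $c^k\ot d^k$. Any $\kappa^2$ or fewer of these matrices are independent, and $\bar Z$ is proper, so $\dim\bar Z\ge r+|\Sigma|-\kappa$.

Together the two bounds give $\kappa^3-\omega\le\kappa^2+\kappa-1-r$. With \eqref{eq:room} this yields $r\kappa\le\kappa^2-\kappa-2$, contradicting $r=N-1\ge\kappa-1$.

\smallskip

In case (2), $\dim W_\Sigma<N(5\kappa-4)\le\kappa^3$, so $Z$ is proper. A proper subspace does not contain a generic fiber, so $Z\ne W_\Sigma$ and $\codim Z\ge2$. By Lemma \ref{lem:fiber}, after permuting the factors, a nonzero form $\ell(b)\Psi(c,d)$ annihilates all $N$ tangent spaces. Since $N\ge\kappa^2/5\ge2\kappa$, at least $\kappa$ centers have $\ell(b^k)\ne0$. For these $\Psi(c^k,\cdot)=0$, and the corresponding $c^k$ span $V_3$. So $\Psi=0$, a contradiction.
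\end{proof}

For $\kappa=3$ and $r=2$, the slab of $p_1$ is too small to hold all that a configuration puts in it. We use a direct calculation instead.

\begin{lemma}[Three states]\label{lem:three}
Let $\kappa=3$, $r=2$ and $T_1=12|34$, and let $b,c,d$ be the vectors of the first component. At a generic star point, whenever $\{i,j,l\}=\{1,2,3\}$:
\begin{enumerate}
\item $\dim H_i=22$, and a basis of $U/H_i$ is given by the products of $b_j$ with
$$
c_i\ot d_j,\qquad c_j\ot d_i,\qquad c_l\ot d_j,\qquad c_j\ot d_l,\qquad c_l\ot d_l ;
$$
\item $b_j\ot c_l\ot d_l\notin H_i+b_i\ot V_3\ot V_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the vectors of the first component as bases, and rename $i,j,l$ as $0,1,2$. That component contributes to the slice the basis tensors
$$
000,\ 100,\ 200,\ 010,\ 020,\ 001,\ 002,\ 011,\ 022,\ 111,\ 222,
$$
and the five tensors in (1) are $101,110,121,112,122$. Write a linear form $F$ on $U$ as a triple of bilinear forms $F_x=F(b_x,\cdot,\cdot)$, identified with matrices.

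For the second component, take the center to be $(b_2,\gamma,\delta)$ with $\gamma,\delta$ generic, and take two generic satellites. Directions $3$ and $4$ are symmetric, so assume the direction is $2$ or $3$. The form $F$ annihilates the tangent space at this center exactly when
$$
F_0(\gamma,\delta)=F_1(\gamma,\delta)=0,\qquad F_2(\gamma,\cdot)=F_2(\cdot,\delta)=0 .
$$
If $F$ also annihilates $200$ and $222$, then $F_2$ lies in a two-dimensional space $\mathcal G$.

For (1) it suffices to show that only $F=0$ annihilates the slice and the five tensors, since $22+5=27$. For such an $F$, the matrix $F_0$ is supported on the entries $12,21$ and $F_1$ on $02,20$. Hence $F_0=xG_0$ and $F_1=yG_1$ for fixed matrices $G_0,G_1$, and $G_0(\gamma,\cdot)$ and $G_1(\gamma,\cdot)$ are nonzero. In direction $2$, the two near tensors force $F_2=0$. In direction $3$, they give two generic evaluations of $F(\cdot,\gamma,\cdot)$, which does not involve $F_2$, and so force $x=y=0$. Either way a two-dimensional space of forms remains, and it does not depend on the satellites. The two far tensors then force $F=0$.

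For (2), work in the $18$-dimensional quotient of $U$ by $b_0\ot V_3\ot V_4$. There the first component spans $4$ dimensions, and the second always spans at most $6+4$. So it suffices to show that together with $122$ they span $15$ dimensions in our example. A form annihilating them has $F_0=0$ and $F_2\in\mathcal G$, and $F_1$ lies in the five-dimensional space of matrices with zero diagonal and $F_1(\gamma,\delta)=0$. In direction $2$, the near tensors force $F_2=0$. In direction $3$ they force $F_1(\gamma,\cdot)=0$, which leaves three dimensions for $F_1$. Either way a fixed five-dimensional space remains, and the far tensors reduce its dimension to $3=18-15$.
\end{proof}

We now pass from slices to second derivatives.

\begin{thm}\label{thm:rigid}
If $\kappa\ge4$ and $r\le N-1$, or if $\kappa=3$ and $r\le2$, then every $r$-tuple of quartets is rigid.
\end{thm}

\begin{proof}
Rigidity passes to subtuples, so take $r$ as large as allowed. By renumbering components and leaves, it is enough to verify condition (2) of Definition \ref{def:rigid} for $k=1$ and $T_1=12|34$. Write $\theta_1=(a,b,c,d,m)$.

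Consider a generic star point, let $\kappa\ge4$, and fix $i\ne j$. The space $\Tan(b_i,c_j,d_j)$ contains both tensors that the satellite $(b_j,c_j,d_j)$ contributes to $H_i$. Thus $H_i+\Tan(b_i,c_j,d_j)$ is the space $W$ of a generic configuration. It is spanned by $H_i$ and the $3(\kappa-2)$ tensors
\begin{equation}\label{eq:extras}
b_l\ot c_j\ot d_j,\qquad b_i\ot c_l\ot d_j,\qquad b_i\ot c_j\ot d_l\qquad(l\ne i,j).
\end{equation}
By Lemma \ref{lem:far}, $\dim H_i=r(5\kappa-4)$ and the tensors \eqref{eq:extras} are independent modulo $H_i$. For $\kappa=3$ the same formula for $\dim H_i$ is in Lemma \ref{lem:three}. So the open set $\Omega\subseteq\Theta^r$ where $\dim H=rD$ contains the generic star points. This proves condition (1).

\smallskip

For condition (2) we introduce a linear system. Its unknowns are vectors $\dot a_i,\dot b_i,\dot c_j,\dot d_j$ of coordinate sum zero, and a matrix $\mu$ with zero diagonal. With $q_j=c_j\ot d_j$ and $\dot q_j=\dot c_j\ot d_j+c_j\ot\dot d_j$, the system is
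\begin{gather}
\dot a_i\ot b_i\ot q_j+a_i\ot\dot b_i\ot q_j+a_i\ot b_i\ot\dot q_j\in H\qquad\text{for all }i,j,\label{eq:A}\\
V_1\ot\Big(\dot b_i\ot w_i+b_i\ot\sum_j(m_{ij}\dot q_j+\mu_{ij}q_j)\Big)\subseteq H\qquad\text{for all }i.\label{eq:B}
\end{gather}
We claim that generically it has only the zero solution. Since $V/H$ is a vector bundle on $\Omega$, a statement of this kind defines an open subset of $\Omega$, and can be checked at a generic star point.

At such a point $a_i=e_i$. For distinct $i,j,l$, slice $l$ of \eqref{eq:A} says that the $l$th coordinate of $\dot a_i$, multiplied by $b_i\ot q_j$, lies in $H_l$. But $b_i\ot q_j\notin H_l$, by \eqref{eq:extras} or Lemma \ref{lem:three}. So $\dot a_i$ is a multiple of $e_i$, and having sum zero it vanishes. Slice $i$ of \eqref{eq:A} now reads
\begin{equation}\label{eq:Ai}
\dot b_i\ot c_j\ot d_j+b_i\ot\dot c_j\ot d_j+b_i\ot c_j\ot\dot d_j\in H_i .
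\end{equation}

Let $\kappa=3$. By Lemma \ref{lem:three}(2), \eqref{eq:Ai} gives $\dot b_i\in\langle b_i,b_j\rangle$ for both $j\ne i$. So $\dot b_i$ is a multiple of $b_i$, and hence zero. For distinct $i,j,l$, slice $i$ of the $j$th condition in \eqref{eq:B} then reads
$$
b_j\ot\big(\dot c_j\ot d_j+c_j\ot\dot d_j+\mu_{ji}q_i+\mu_{jl}q_l\big)\in H_i .
$$
The tensors $b_j\ot q_i$ and $b_j\ot q_j$ lie in $H_i$. So Lemma \ref{lem:three}(1) gives $\mu_{jl}=0$, $\dot c_j\in\langle c_j\rangle$ and $\dot d_j\in\langle d_j\rangle$. This proves the claim for $\kappa=3$.

Let $\kappa\ge4$. By the independence of \eqref{eq:extras}, for $i\ne j$ condition \eqref{eq:Ai} gives
$$
\dot b_i\in\langle b_i,b_j\rangle,\qquad\dot c_j\in\langle c_i,c_j\rangle,\qquad\dot d_j\in\langle d_i,d_j\rangle .
$$
Varying $i$ and $j$ shows that all these vectors vanish. Thus for generic $\bth$, \eqref{eq:A} alone forces the dotted vectors to be zero. It remains to see that generically
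\begin{equation}\label{eq:rows}
V_1\ot b_i\ot\sum_{j\ne i}\mu_{ij}\,c_j\ot d_j\subseteq H\quad\text{for all }i
\end{equation}
forces $\mu=0$. The permutation $(13)(24)$ of the leaves preserves every quartet, and so induces an automorphism of $\Theta^r$. It turns \eqref{eq:rows} into
$$
\sum_{i\ne j}\mu_{ji}\,a_i\ot b_i\ot v\ot d_j\in H\quad\text{for all $j$ and all }v\in V_3 .
$$
At a generic star point, take $v=c_l$ with $l\ne i,j$. Slice $i$ gives $\mu_{ji}\,b_i\ot c_l\ot d_j\in H_i$, so $\mu_{ji}=0$ by \eqref{eq:extras}. This proves the claim.

\smallskip

Now let $\bth$ be generic, and let $\eta=(\dot a,\dot b,\dot c,\dot d,\dot m)$ satisfy the hypothesis of condition (2). Taking $\xi=\partial/\partial m_{ij}$ gives \eqref{eq:A}. Taking $\xi$ to move $a_i$ along a vector $v$ of sum zero gives
$$
v\ot\Big(\dot b_i\ot w_i+b_i\ot\sum_j(m_{ij}\dot q_j+\dot m_{ij}q_j)\Big)\in H .
$$
This also holds for $v=a_i$, by \eqref{eq:A} and the description of $E(\theta_1)$, so it holds for all $v\in V_1$. Since $V_1\ot b_i\ot w_i\subseteq H$, we obtain \eqref{eq:B} with
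$$
\mu_{ij}=\dot m_{ij}-\frac{\dot m_{ii}}{m_{ii}}\,m_{ij}.
$$
By the claim, $\dot a,\dot b,\dot c,\dot d$ vanish and each row of $\dot m$ is a multiple of the corresponding row of $m$. The permutation $(13)(24)$ transposes $m$, so the same is true of the columns. No entry of $m$ is zero, so $\dot m$ is a multiple of $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Fix a set $Q$ of four taxa. The marginal on $Q$ of any mixture is $\Phi(\bth)$ for the induced quartets and some $\bth$ of mass $1$. Where all state distributions at vertices are positive, $\bth$ is a rational function of the mixture's parameters. Every positive $\bth$ of mass $1$ is attained: move each root to an internal vertex of the induced quartet, and use identity matrices on all but one edge of each of its five paths. Hence generic parameters give a generic $\bth$ of mass $1$, for all $Q$ at once.

Take such parameters, with positive and distinct weights $\pi_k$ and with each $s_k$ as in Theorem \ref{thm:chang}. Suppose a mixture on $\bfT'$ has the same four-taxon marginals. By Theorem \ref{thm:rigid} and Proposition \ref{prop:unique}, for each $Q$ a permutation $\sigma_Q$ matches the weighted components of the two marginals. Summing entries gives $\pi'_{\sigma_Q(k)}=\pi_k$. The weights are distinct, so $\sigma_Q=\sigma$ does not depend on $Q$. Thus $\psi_{T_k}(s_k)$ and $\psi_{T'_{\sigma(k)}}(s'_{\sigma(k)})$ have the same marginals on all sets of four taxa, and Theorem \ref{thm:chang} completes the proof.
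\end{proof}

Finally, we describe what happens at and beyond the parameter count.

\begin{thm}\label{thm:limits}
Let $\kappa\ge2$, and consider the $GM(\kappa)$ mixture on any $r$-tuple $\bfT$ of quartets.
\begin{enumerate}
\item If $r=N$ and $\kappa\ge10$, then $\psi_\bfT$ is generically finite-to-one.
\item If $r>N$, then the numerical parameters are not generically identifiable, even when the trees are given.
\item If $r\ge N+10$, or if $\kappa=r=2$, then the tree parameters are not generically identifiable.
\end{enumerate}
\end{thm}

\begin{proof}
In case (1), Lemma \ref{lem:far}(2) gives $\dim H=rD$ at generic $\bth$, and so, by rescaling, at generic $\bth$ of mass $1$. Thus the polynomial map $\psi_\bfT$ has generically injective derivative. In case (2) the parameter space has dimension $rD-1>\kappa^4-1$, so by the constant rank theorem the fiber through a generic point has positive dimension.

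For (3), we find a nonempty open subset $O$ of the probability simplex that lies in the model on $(T_1,\dots,T_{r-1},T)$ for every quartet $T$. The preimage of $O$ under $\psi_\bfT$ is then a nonempty open set of parameters at which the trees are not determined.

Let $r\ge N+10$. At a generic star point the first $N-1$ components span $(N-1)(5\kappa-4)$ dimensions of each slice, as shown in the proof of Theorem \ref{thm:rigid}; for $\kappa=2$ this is trivial, since $N=1$. That leaves codimension less than $10\kappa$. By \eqref{eq:slice}, each further component adds to the slice the $\kappa$ generic tensors $b_j\ot c_j\ot d_j$. So the first $r-1$ components generically have $H=V$, and their mixture model contains an open set $O$. Given a distribution $P''$ on $T$, each $P\in O$ equals $(1-\epsilon)P'+\epsilon P''$ with $P'\in O$, for small $\epsilon>0$.

Let $\kappa=r=2$, and assume $T_1=12|34$. Fix a generic probability vector $v\in V_4$. If $q$ is a weighted $GM(2)$ distribution on three leaves, then $q\ot v$ is a weighted distribution on every quartet. Such $q$ fill an open set of real $2\times2\times2$ tensors, since the tangent spaces at two generic rank one tensors span that space. For generic $\theta$, \eqref{eq:tangent} shows that
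$$
E(\theta)\supseteq V_1\ot V_2\ot\langle c_1\ot d_1,\ c_2\ot d_2\rangle ,
$$
and the right side is complementary to $V_1\ot V_2\ot V_3\ot v$. Hence $(\theta,q)\mapsto\varphi_{T_1}(\theta)+q\ot v$ is a submersion at generic positive points. The normalized tensors in its image contain the required set $O$.
\end{proof}

\section{Further Directions}

For $\kappa\ge4$, generic identifiability of a mixture of exactly $N$ quartets remains open. Our second-order argument needs $3(\kappa-2)$ spare dimensions in a single slice, and at $r=N$ these are often unavailable, so a proof would have to use several slices together. For DNA the open case is $r=4$, where the number of parameters equals the dimension of the simplex. The exact point at which the trees alone cease to be identifiable is also undetermined.

Our results are generic statements about the general Markov model. They do not automatically pass to submodels, such as time-reversible or profile mixtures, which might lie in the exceptional set. The proof is also not constructive. An efficient method for recovering on the order of $\kappa^2$ components from a four-taxon distribution would, through the argument for Theorem \ref{thm:intro}, give a quartet method for generic mixtures on any number of taxa.

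\begin{thebibliography}{99}

\bibitem{AOP}
H.~Abo, G.~Ottaviani, and C.~Peterson.
\newblock Induction for secant varieties of {S}egre varieties.
\newblock {\em Trans. Amer. Math. Soc.}, 361:767--792, 2009.

\bibitem{APRS}
E.~S. Allman, S.~Petrovi\'c, J.~A. Rhodes, and S.~Sullivant.
\newblock Identifiability of two-tree mixtures for group-based models.
\newblock {\em IEEE/ACM Trans. Comput. Biol. Bioinformatics}, 8:710--722, 2011.

\bibitem{AR}
E.~S. Allman and J.~A. Rhodes.
\newblock The identifiability of tree topology for phylogenetic models, including covarion and mixture models.
\newblock {\em J. Comput. Biol.}, 13:1101--1113, 2006.

\bibitem{BC1}
A.~T. Blomenhofer and A.~Casarotti.
\newblock Nondefectivity of invariant secant varieties.
\newblock {\tt arXiv:2312.12335}, 2023.

\bibitem{BC2}
A.~T. Blomenhofer and A.~Casarotti.
\newblock On defectivity of joins, reducible secants and {F}r\"oberg's conjecture.
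\newblock {\tt arXiv:2509.10443}, 2025.

\bibitem{CFK}
M.~Casanellas, J.~Fern\'andez-S\'anchez, and A.~Kedzierska.
\newblock The space of phylogenetic mixtures for equivariant models.
\newblock {\em Algorithms Mol. Biol.}, 7:33, 2012.

\bibitem{CGG}
M.~V. Catalisano, A.~V. Geramita, and A.~Gimigliano.
\newblock Ranks of tensors, secant varieties of {S}egre varieties and fat points.
\newblock {\em Linear Algebra Appl.}, 355:263--285, 2002.

\bibitem{Chang}
J.~T. Chang.
\newblock Full reconstruction of {M}arkov models on evolutionary trees: identifiability and consistency.
\newblock {\em Math. Biosci.}, 137:51--73, 1996.

\bibitem{CC}
L.~Chiantini and C.~Ciliberto.
\newblock Weakly defective varieties.
\newblock {\em Trans. Amer. Math. Soc.}, 354:151--178, 2002.

\bibitem{CO}
L.~Chiantini and G.~Ottaviani.
\newblock On generic identifiability of 3-tensors of small rank.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 33:1018--1037, 2012.

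\bibitem{COV}
L.~Chiantini, G.~Ottaviani, and N.~Vannieuwenhoven.
\newblock An algorithm for generic and low-rank specific identifiability of complex tensors.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 35:1265--1287, 2014.

\bibitem{HS}
B.~Hollering and S.~Sullivant.
\newblock Identifiability in phylogenetics using algebraic matroids.
\newblock {\em J. Symbolic Comput.}, 104:142--158, 2021.

\bibitem{KS}
B.~Kagy and S.~Sullivant.
\newblock Identifiability of large phylogenetic mixtures for many phylogenetic model structures.
\newblock {\tt arXiv:2508.05832}, 2025.

\bibitem{Lickteig}
T.~Lickteig.
\newblock Typical tensorial rank.
\newblock {\em Linear Algebra Appl.}, 69:95--120, 1985.

\bibitem{LS}
C.~Long and S.~Sullivant.
\newblock Identifiability of 3-class {J}ukes--{C}antor mixtures.
\newblock {\em Adv. in Appl. Math.}, 64:89--110, 2015.

\bibitem{MS}
F.~A. Matsen and M.~Steel.
\newblock Phylogenetic mixtures on a single tree can mimic a tree of another topology.
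\newblock {\em Syst. Biol.}, 56:767--775, 2007.

\bibitem{MR}
E.~Mossel and S.~Roch.
\newblock Phylogenetic mixtures: concentration of measure in the large-tree limit.
\newblock {\em Ann. Appl. Probab.}, 22:2429--2459, 2012.

\bibitem{Rado}
R.~Rado.
\newblock A theorem on independence relations.
\newblock {\em Quart. J. Math. Oxford}, 13:83--89, 1942.

\bibitem{RS}
J.~A. Rhodes and S.~Sullivant.
\newblock Identifiability of large phylogenetic mixture models.
\newblock {\em Bull. Math. Biol.}, 74:212--231, 2012.
\newblock {\tt arXiv:1011.4134}.

\bibitem{Strassen}
V.~Strassen.
\newblock Rank and optimal computation of generic tensors.
\newblock {\em Linear Algebra Appl.}, 52/53:645--685, 1983.

\bibitem{YAR}
S.~Yourdkhani, E.~S. Allman, and J.~A. Rhodes.
\newblock Parameter identifiability for a profile mixture model of protein evolution.
\newblock {\em J. Comput. Biol.}, 28:570--586, 2021.

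\end{thebibliography}

\end{document}
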